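\documentclass[journal,a4paper]{IEEEtran}

\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE A Short Proof of the Overflow Formula for the Low SNR Model of Block Fading Rayleigh Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the low SNR (signal-to-noise ratio) model of a block Rayleigh fading channel, the services of successive blocks are independent and exponentially distributed. For a constant rate stream below the mean service rate, Dong and Fan expressed the overflow probability of a finite buffer through an explicit series. This paper gives a short, self-contained proof of their formula for every buffer size, where the size counts waiting packets. The proof takes the stationary expectation of a single function, the mean time that a free random walk spends above a level. It needs no infinite-buffer queue, transform inversion, time reversal or ballot theorem. The same identity yields the stationary queue length distributions for finite and infinite buffers. A brief derivation of the infinite-buffer average delay, as defined by Dong and Fan, is also included.
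\end{abstract}

\section{Introduction}
Shannon's capacity \cite{Shannon} describes a Gaussian channel by one number. Under fading, the service changes from block to block, and a finite buffer can overflow even when the input rate is below the average capacity. Effective capacity \cite{WuNegi} describes such events for large buffers. Dong and Fan \cite{DF}, following a question of Berry and Gallager \cite{BG}, gave an exact answer in the low SNR model, where the block services are independent exponential variables. If one packet arrives per block, the load is $0<\theta<1$, and $K$ packets can wait behind the one in transmission, then
\begin{equation}\label{eq:main}
 P_{overflow}=\frac{(1-\theta)\varphi_K}{1-\theta\varphi_K},
\end{equation}
where, for $k\geq0$,
\begin{equation}\label{eq:phi}
 \varphi_k=(1-\theta)\sum_{j=1}^\infty\frac{(j\theta)^{k+j}}{(k+j)!}e^{-j\theta}.
\end{equation}
This is \cite[Theorem 4]{DF}, the main result of that paper. Our purpose is to prove it more simply.

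\subsection{Earlier evaluations: Truncation and series}
The proof in \cite{DF} starts from the probability generating function (PGF) of the infinite-buffer queue; see also \cite{DF2}. It extracts (\ref{eq:phi}) by contour integration, compares regeneration cycles of the finite and infinite queues, and finishes with a conservation law.

The underlying Markov chain is that of a finite $M/D/1$ queue, so classical work also applies. The expression (\ref{eq:main}) in terms of an infinite-buffer tail goes back to Keilson \cite{Keilson}; see \cite{KS,Tijms}. It rests on the proportionality of the finite and infinite stationary laws, which can be read from the balance equations or obtained by censoring \cite{CM}. The series is Tak\'acs's formula for the maximum of a random walk \cite{Takacs}. The shortest earlier route that we know therefore has four steps:
\begin{enumerate}
 \item[1)] prove proportionality;
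 \item[2)] relate the infinite-buffer law to the maximum of a walk by time reversal \cite{Lindley};
 \item[3)] find the law of that maximum by a last-exit decomposition and a ballot-type identity;
 \item[4)] recover the loss from conservation of flow.
\end{enumerate}
Other treatments of the finite queue are in \cite{NC,BrunGarcia,Abramov}.

\subsection{Direct evaluations: Test functions}
Computing a loss rate from a test function or martingale in stationarity is an established method; see Asmussen and Pihlsg{\aa}rd \cite{AP} and the survey \cite{AAGP}. Closest to our argument is the work of Avram and Vidmar \cite{AV} on reflected skip-free walks. Up to a reflection, a sign and shifts, our test function is the undiscounted case of their scale function $Z_{1,v}$ \cite[Remark 24]{AV}, which they obtain from exit problems and generating functions. Links between scale functions and occupation times are also known \cite{IP}.

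The simplification here comes from \emph{defining} the test function as an occupation sum. The series (\ref{eq:phi}) then appears on subtracting two sums term by term, and no distribution has to be solved for. None of the results cited above is used in the proofs.

\subsection{Overview of this paper}
The formulas below are known, and the contribution is their derivation. All of them concern the exponential service model with $0<\theta<1$.
\begin{enumerate}
 \item[\textit{a)}] One elementary lemma gives one balance identity, (\ref{eq:balance}), which replaces steps 1)--4). Its two extreme cases prove (\ref{eq:main}), series included, for every $K\geq0$.
 \item[\textit{b)}] Its other cases give the finite-buffer distribution \cite[Theorem 3]{DF}, interpreted as in Remark \ref{rm:last}. The infinite-buffer distribution \cite[Theorem 1]{DF} follows.
 \item[\textit{c)}] The long calculation behind the infinite-buffer delay formula \cite[Theorem 2]{DF} is reduced to one integral, with delay defined as in that paper.
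\end{enumerate}

Sections \ref{sec:model} and \ref{sec:queue} set up the channel and its Markov chain. Section \ref{sec:overflow} contains the whole proof of the overflow formula. Section \ref{sec:dist} treats queue length and delay, and Section \ref{sec:end} concludes.

\section{System Model}\label{sec:model}
A block of duration $T_B$ and bandwidth $W$ can carry $WT_B\ln(1+\rho\xi_n)$ nats, where $\rho$ is the average SNR and the $\xi_n$ are independent exponential variables of mean one. The low SNR model of \cite{DF} replaces this quantity by $\nu\xi_n$, with $\nu=WT_B\rho$. We work in that model throughout and do not estimate the error of the replacement.

A packet of $L_p$ nats arrives at the end of each block. Measuring data in packets, the block services $s_1,s_2,\ldots$ are independent and exponential with rate
\begin{equation}
 \theta=L_p/\nu,\qquad 0<\theta<1 .
\end{equation}
Packets are sent in FIFO (first in, first out) order, and service offered to an empty system is wasted. The system starts empty. It holds one packet in transmission and at most $K\geq0$ waiting packets, and an arrival that finds it full is rejected.

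\begin{definition}
The \emph{overflow probability} $P_{overflow}$ is the almost sure limit of the proportion of arrivals that are rejected.
\end{definition}

\section{Queueing Model Formulation}\label{sec:queue}

\subsection{The service time of each packet}
On the axis of cumulative service, the block ends $s_1+\cdots+s_m$ form a Poisson process of rate $\theta$. The $n$-th transmission occupies an interval of length one on this axis. Its \emph{service time} $T_n$ is the number of block ends, and hence of arrivals, inside that interval. The interval begins at a stopping time no earlier than the end of the preceding one. By the strong Markov property, the $T_n$ are independent Poisson variables of mean $\theta$. We write $T$ for a generic copy.

\subsection{The Markov chain model}
Let $L_n$ be the number of packets left by the $n$-th departure, with $L_0=0$, and let $M_n$ be the number rejected during the $n$-th transmission. Then
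\begin{equation}\label{eq:chain}
\begin{split}
 U_n&=\max(L_{n-1},1)-1+T_n,\\
 L_n&=\min(U_n,K),\qquad M_n=U_n-L_n .
\end{split}
\end{equation}
This is the finite-buffer chain of \cite{DF}. It is irreducible on $\{0,\ldots,K\}$, so it has a unique stationary law $\widehat\pi$.

Let $(L,T,U,L',M)$ denote one stationary step of (\ref{eq:chain}). Thus $L$ and $L'$ both have law $\widehat\pi$, and $T$ is independent of $L$. Put $r=\E[M]$. By the ergodic theorem for the chain $(L_{n-1},T_n)$, almost surely $nr+o(n)$ packets are rejected up to the $n$-th departure, while $n+L_n$ are admitted. Hence
\begin{equation}\label{eq:ratio}
 P_{overflow}=\frac{r}{1+r}.
\end{equation}

\begin{remark}
The transition matrix in \cite{DF} allows a departure to leave $K$ packets. This is why $K$ excludes the packet in transmission. For a total capacity of $K\geq1$ packets, replace $K$ by $K-1$ in (\ref{eq:main}).
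\end{remark}

\section{Overflow Probability}\label{sec:overflow}
Let $X_0=0,X_1,X_2,\ldots$ be a random walk with independent steps distributed as $T-1$. Since $X_j+j$ is Poisson with mean $j\theta$, definition (\ref{eq:phi}) reads
\begin{equation}\label{eq:phiwalk}
 \varphi_k=(1-\theta)\sum_{j\geq1}\Pr\{X_j=k\}.
\end{equation}
For integers $k\geq0$ and $x$, define
\begin{equation}\label{eq:h}
 h_k(x)=(1-\theta)\sum_{j\geq0}\Pr\{x+X_j>k\}.
\end{equation}
This is $1-\theta$ times the mean time spent above $k$ by the walk started at $x$. It is finite, because Markov's inequality gives, for every integer $m$,
\begin{equation}\label{eq:markov}
 \Pr\{X_j\geq m\}\leq\theta^m\E[\theta^{-X_j}]=\theta^m a^j,
\end{equation}
where $a=\theta e^{1-\theta}<1$.

\begin{lemma}\label{lem:h}
For all integers $k\geq0$ and $x$,
\begin{align}
 \E[h_k(x-1+T)]&=h_k(x)-(1-\theta)\one\{x>k\},\label{eq:a}\\
 \E[h_k(T)]&=h_k(0)+\varphi_k,\label{eq:b}\\
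 h_k(x+1)&=h_k(x)+1\quad\text{if }x\geq k.\label{eq:c}
\end{align}
Moreover, $\varphi_0=\theta$.
\end{lemma}

\begin{IEEEproof}
Adding one independent step to the walk gives
\[
 \E[h_k(x-1+T)]=(1-\theta)\sum_{j\geq1}\Pr\{x+X_j>k\}.
\]
This is (\ref{eq:h}) without its term $j=0$, which proves (\ref{eq:a}). At $x=1$ the summands are $\Pr\{X_j\geq k\}$, whereas those of $h_k(0)$ are $\Pr\{X_j>k\}$, with a zero term at $j=0$. Subtracting and using (\ref{eq:phiwalk}) proves (\ref{eq:b}).

Now let $x\geq k$. The walk from $x+1$ drifts to $-\infty$ and descends by at most one per step. It therefore hits $x$, and stays above $k$ until then. The mean duration of this descent does not depend on $x$. By the strong Markov property, $h_k(x+1)-h_k(x)$ equals one constant $c$ for all $x\geq k$. Equation (\ref{eq:a}) at $x=k+1$ becomes $c\theta=c-(1-\theta)$, so $c=1$. This proves (\ref{eq:c}).

In particular $h_0(T)=h_0(0)+T$, so (\ref{eq:b}) gives $\varphi_0=\theta$.
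\end{IEEEproof}

\begin{theorem}\label{th:overflow}
In the model of Section \ref{sec:model}, for every $0<\theta<1$ and every integer $K\geq0$,
\[
 P_{overflow}=\frac{(1-\theta)\varphi_K}{1-\theta\varphi_K},
\]
where $\varphi_K$ is the series (\ref{eq:phi}).
\end{theorem}

\begin{IEEEproof}
Fix $0\leq k\leq K$. We compute $\E[h_k(U)]$ in two ways. Either $U=L'$ or $U>L'=K\geq k$, so (\ref{eq:c}) gives
\[
 h_k(U)=h_k(L')+M .
\]
On the other hand, (\ref{eq:a}) for $L\geq1$ and (\ref{eq:b}) for $L=0$ give
\[
\begin{split}
 \E[h_k(U)\mid L]=h_k(L)&+\varphi_k\one\{L=0\}\\
 &-(1-\theta)\one\{L>k\}.
\end{split}
\]
Take expectations and cancel $\E[h_k(L')]=\E[h_k(L)]$:
\begin{equation}\label{eq:balance}
 \boxed{\,r=\widehat\pi_0\varphi_k-(1-\theta)\Pr\{L>k\}.\,}
\end{equation}
The cases $k=K$ and $k=0$, with $\varphi_0=\theta$, are
\[
 r=\widehat\pi_0\varphi_K\qquad\text{and}\qquad r=\widehat\pi_0-(1-\theta).
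\]
Thus $\widehat\pi_0(1-\varphi_K)=1-\theta>0$, and
\begin{equation}\label{eq:solved}
 \widehat\pi_0=\frac{1-\theta}{1-\varphi_K},\qquad
 r=\frac{(1-\theta)\varphi_K}{1-\varphi_K}.
\end{equation}
Substitution in (\ref{eq:ratio}) proves the theorem.
\end{IEEEproof}

\begin{remark}
Since $\varphi_K<1$, the theorem and (\ref{eq:markov}) give an exponential bound valid for every $K\geq0$:
\begin{equation}\label{eq:decay}
 P_{overflow}\leq\varphi_K\leq\frac{(1-\theta)a}{1-a}\,\theta^K .
\end{equation}
\end{remark}

\section{Queue Length Distribution and Delay Analysis}\label{sec:dist}
We now recover the other three theorems of \cite{DF}. Set $\varphi_{-1}=1$ and
\begin{equation}
 \pi_j=\varphi_{j-1}-\varphi_j,\qquad j\geq0 .
\end{equation}

\subsection{Stationary queue length: Finite-buffer case}
Let $q_j$ be the long-run fraction of blocks whose arriving packet finds $j$ packets in the system.

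\begin{theorem}\label{th:finite}
In the model of Section \ref{sec:model}, with $0<\theta<1$ and $0\leq j\leq K$,
\begin{equation}\label{eq:finite}
 \widehat\pi_j=\frac{\pi_j}{1-\varphi_K},\qquad
 q_j=\frac{\pi_j}{1-\theta\varphi_K}.
\end{equation}
The fraction of arrivals that find at least $K$ packets is
\begin{equation}\label{eq:last}
 q_K+q_{K+1}=\frac{\varphi_{K-1}-\theta\varphi_K}{1-\theta\varphi_K}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:balance}) and (\ref{eq:solved}),
\[
 \Pr\{L>k\}=\frac{\varphi_k-\varphi_K}{1-\varphi_K},\qquad 0\leq k\leq K,
\]
and this also holds for $k=-1$. Taking differences gives $\widehat\pi_j$.

Passages of the system from $j$ to $j+1$ packets alternate with passages back. So for $j\leq K$, the number of arrivals finding $j$ and the number of departures leaving $j$ differ by at most one. There are $1+r$ arrivals per departure in the long run, whence $q_j=\widehat\pi_j/(1+r)$. Now (\ref{eq:solved}) gives (\ref{eq:finite}). Adding $q_{K+1}=P_{overflow}$ to $q_K$ gives (\ref{eq:last}).
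\end{IEEEproof}

\begin{remark}\label{rm:last}
The vector in \cite[Theorem 3]{DF} is $(q_0,\ldots,q_{K-1},q_K+q_{K+1})$. It is thus the law of the queue length found at block ends, capped at $K$. It should be distinguished from the departure law $\widehat\pi$.
\end{remark}

\subsection{Stationary queue length: Infinite-buffer case}

\begin{theorem}\label{th:infinite}
For $K=\infty$ and $0<\theta<1$, the chain (\ref{eq:chain}) has the unique stationary law $(\pi_j)_{j\geq0}$. Its PGF is
\begin{equation}\label{eq:pgf}
 L^+(z)=\frac{(1-\theta)(1-z)}{1-ze^{\theta(1-z)}},\qquad 0\leq z<1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The $\pi_j$ are nonnegative by (\ref{eq:finite}), and they sum to one because $\varphi_k\to0$ by (\ref{eq:decay}). The stationarity equation at state $j$ involves only the states $0,\ldots,j+1$ and is the same for all $K>j$, including $K=\infty$. By (\ref{eq:finite}), $\pi$ satisfies it. Irreducibility gives uniqueness. Taking PGFs in (\ref{eq:chain}) yields
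\[
 zL^+(z)=\bigl[L^+(z)+\pi_0(z-1)\bigr]e^{\theta(z-1)},
\]
which is (\ref{eq:pgf}) since $\pi_0=1-\varphi_0=1-\theta$.
\end{IEEEproof}

\subsection{Packet delay}
The delay in \cite{DF} is $D=N+V$ blocks. Here $N$, the waiting time plus the service time, counts the block ends after the packet's arrival and before its departure. The \emph{vestige time} is
\begin{equation}\label{eq:V}
 V=\frac{A}{A+B},
\end{equation}
where $A$ is the amount of the packet sent in its last block and $B$ is the service remaining in that block afterwards. This follows the convention of \cite{DF} that, when a transmission starts inside a block, the rest of that block counts as a fresh block.

\begin{theorem}\label{th:delay}
For $K=\infty$ and $0<\theta<1$, the stationary mean of the FIFO delay so defined is
\begin{equation}
 \E[D]=\frac12+\theta+\frac{\theta^2}{2(1-\theta)}+\int_0^1(x-1)e^{-\theta/x}\,dx .
\end{equation}
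\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:delay}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
In the exponential service model with load below one, the overflow formula can be proved on the finite chain itself. The function $h_k$ has slope one above level $k$, so it counts rejected packets. Its mean increment from an empty system, before any rejection, is the series $\varphi_k$. Stationarity combines these facts into (\ref{eq:balance}), from which the overflow probability and the queue length distributions follow.

\appendices
\section{Proof of Theorem \ref{th:delay}}\label{app:delay}

\textit{A. The service and waiting time}

Each block end counted by $N$ brings one packet. Under FIFO these are exactly the packets left behind at departure, so $N$ has PGF (\ref{eq:pgf}). At $z=1-y$ the denominator of (\ref{eq:pgf}) is $(1-\theta)y+(\theta-\theta^2/2)y^2+O(y^3)$. Therefore
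\begin{equation}\label{eq:EN}
 \E[N]=\lim_{y\downarrow0}\frac{1-L^+(1-y)}{y}
 =\theta+\frac{\theta^2}{2(1-\theta)} .
\end{equation}

\textit{B. The vestige time}

For $0\leq t<1$, the event $A>t$ says that the last $t$ units of the transmission interval contain no block end. Hence $\Pr\{A>t\}=e^{-\theta t}$, and always $A\leq1$. The distance $B$ from the end of the interval to the next block end is exponential with rate $\theta$ and independent of $A$.

For $0<x<1$, (\ref{eq:V}) shows that $V>x$ exactly when $A>xB/(1-x)$. The last variable is exponential with rate $\lambda=\theta(1-x)/x$, and $\lambda+\theta=\theta/x$. Thus
\[
 \Pr\{V>x\}=\int_0^1\lambda e^{-(\lambda+\theta)t}\,dt=(1-x)(1-e^{-\theta/x}).
\]
Integration over $0<x<1$ gives
\[
 \E[V]=\frac12+\int_0^1(x-1)e^{-\theta/x}\,dx .
\]
Adding (\ref{eq:EN}) proves the theorem. \hfill\IEEEQED

\end{document}
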